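\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Recovering splines of arbitrary degree and knots from nonuniform Fourier measurements: the sharp bandwidth and Markov inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the bandwidth needed for stable reconstruction from nonuniform Fourier samples in every univariate spline space. Up to absolute constants, independent of the degree, the knots and their multiplicities, it equals a number $B$ defined by one explicit equation in the knots. The same number gives the order of the squared Nikolskii constant of the space and, on meshes of bounded local ratio, of its $L^2$ Markov constant. For maximally smooth splines of order $k\ge2$ on a uniform mesh of width $h\le1/k$, all three quantities are comparable to $k\log k/h$. This replaces the known upper bound $k^2/h$, and shows that the rate $k/h$ suggested by computations in isogeometric analysis is too small by a logarithm.
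\end{abstract}

\section{Introduction}

Magnetic resonance imaging, radar and several other modalities deliver samples of a Fourier transform at irregularly spaced frequencies. Nonuniform generalized sampling (NUGS) \cite{AGH1} fits such data by weighted least squares in a space $\rT$ suited to the unknown function. The fit is stable and quasi-optimal once the bandwidth $K$ of the samples is large enough, and the practical question is how large it must be. Adcock, Gataric and Hansen \cite{AGH2} gave a sufficient condition in terms of a Markov constant $\gamma$ and a Nikolskii constant $\zeta$ of $\rT$. For splines of order $k$ with smallest mesh width $h$, they estimate these constants one interval at a time and obtain the condition $K\gtrsim k^2/h$. This takes no account of the smoothness of the splines or of the arrangement of the knots. The obstacle to doing better is that, to our knowledge, the size of $\gamma$ and $\zeta$ for high-order splines has not been determined even on a uniform mesh.

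In this paper we answer the question for all spline spaces. We attach a number $B$ to the knots by a single scalar equation. We prove that NUGS is stable when $K$ exceeds a multiple of $B$, and that no choice of frequencies, weights or algorithm recovers the space stably when $K$ is much smaller than $B$. We also prove that $\zeta^2$ is always comparable to $B$, and that $\gamma$ is comparable to $B$ when adjacent mesh intervals have comparable lengths. Thus for splines the Nikolskii constant alone decides stability. The Markov inequality that results contains both the growth $k^2$ for algebraic polynomials and the degree-independent bound $1/h$ for cardinal splines.

Estimates based on the B-spline basis typically lose factors exponential in $k$. We avoid them by means of an isometry which turns a spline into a rational function with poles at its knots. High frequencies then correspond to points near the real axis, where the maximum principle can be applied with no loss in $k$.

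\section{Nonuniform generalized sampling with splines}

We write $\|\cdot\|$ for the norm of $L^2(\R)$ and $\hat f(\omega)=\int f(x)e^{-2\pi i\omega x}\,dx$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants.

Fix an order $k\ge1$ and knots $t_1\le\dots\le t_m$, where $m>k$ and no point occurs more than $k$ times. Knots are always counted with multiplicity. Let $\rT$ be the complex span of the $m-k$ B-splines of order $k$ on these knots. Equivalently, $\rT$ consists of the piecewise polynomials of degree less than $k$, with breakpoints at the knots, which vanish outside $[t_1,t_m]$ and are $C^{k-1-r}$ at each knot of multiplicity $r$. Splines on $[0,1]$ without boundary conditions are obtained by making $0$ and $1$ knots of multiplicity $k$. With suprema over $f\in\rT$, $\|f\|=1$, put
\[
E(K)^2=\sup\int_{|\omega|\ge K}|\hat f(\omega)|^2d\omega,\qquad \zeta=\sup\|f\|_\infty,\qquad \gamma=\sup\|f'\|.
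\]
Here $f'$ is the piecewise derivative. The first quantity is the residual of \cite{AGH1}, and the other two are global versions of the constants in \cite{AGH2}.

Suppose that the knots lie in $[0,1]$. Given frequencies $\Omega=\{\omega_1<\dots<\omega_N\}\subset[-K,K]$ and weights $\mu_n>0$, the NUGS reconstruction $\tilde f$ of $f\in L^2(0,1)$ minimizes $\sum_n\mu_n|\hat f(\omega_n)-\hat g(\omega_n)|^2$ over $g\in\rT$. Let $\lambda_-$ be the infimum of $\sum_n\mu_n|\hat g(\omega_n)|^2$ over the unit sphere of $\rT$, and $\lambda_+$ its supremum over the unit sphere of $L^2(0,1)$. If the reconstruction constant $C(\Omega,\rT)=\sqrt{\lambda_+/\lambda_-}$ is finite, then \cite[Theorem 3.3]{AGH1}
\[
\|f-\tilde f\|\le C(\Omega,\rT)\inf_{g\in\rT}\|f-g\|,\qquad \|\tilde f\|\le C(\Omega,\rT)\|f\|.
\]
Set $\omega_0=\omega_N-2K$ and $\omega_{N+1}=\omega_1+2K$. For $0<\delta<1$, the scheme is \emph{$(K,\delta)$-dense} if $\omega_{n+1}-\omega_n\le\delta$ for $0\le n\le N$. With the weights $\mu_n=\frac12(\omega_{n+1}-\omega_{n-1})$, which sum to $2K$, one then has
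\begin{equation}\label{nugs}
C(\Omega,\rT)\le\frac{1+\delta}{\sqrt{1-E(K-1/2)^2}-\delta}
\end{equation}
whenever the denominator is positive \cite[Theorem 4.5]{AGH1}.

\begin{remark}
For polynomials, the quadratic growth of $\gamma$ is classical \cite{HST}, and the quadratic bandwidth is treated in \cite{HG,AHS}. For maximally smooth splines, Takacs and Takacs \cite{TT} proved $\gamma\le2\sqrt3/h$ on subspaces with special boundary conditions, and Sande, Manni and Speleers \cite{SMS} extended this to nonuniform knots. For the full space on a uniform mesh, \cite[Remark 2]{TT} gives a lower bound of order $k/h$. Chan and Evans \cite{CE} estimate explicit time steps through the inverse and trace constants of this space, note that these are not known in general, and find time steps of order $h/k$ numerically.

Our proofs use three known ingredients. The transform of a single B-spline in Lemma \ref{transform} goes back at least to Curry and Schoenberg \cite{CS}. The energy identity in that lemma is the one for the Cauchy wavelet transform \cite{DP}. Equation \eqref{defB} and Lemma \ref{pointwise} are modelled on the Mhaskar--Rakhmanov--Saff number and the restricted range inequalities for weighted polynomials \cite{MS}.
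\end{remark}

\section{A necessary and sufficient condition for stability and quasi-optimality}

For $x\in\R$, let $d_1(x)\le d_2(x)\le\cdots$ be the distances from $x$ to the knots, with $d_j=\infty$ for $j>m$. For $v>0$ set
\[
a(d,v)=\frac{v}{\sqrt{v^2+d^2}},\qquad \cN(x,v)=\sum_{j=1}^{2k}a(d_j(x),v).
\]
This is a smoothed count of the knots within distance $v$ of $x$. The function $\max_x\cN(x,v)$ is continuous and strictly increasing in $v$. Its limit at $0$ is at most $k$, and its limit at $\infty$ is at least $k+1$.

\begin{definition}
The \emph{bandwidth of the knot sequence} is $B=k/\rho$, where $\rho$ is the unique solution of
\begin{equation}\label{defB}
\max_{x\in\R}\cN(x,\rho)=k+\tfrac12 .
\end{equation}
\end{definition}

The main result of the paper is the following.

\begin{theorem}\label{main}
For every order and every knot sequence:
\begin{enumerate}
\item[(i)] $E(K)^2\le CB/K$ for all $K>0$.
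\item[(ii)] For every finite positive measure $\mu$ on $\R$ there is $f\in\rT$ with $\|f\|=1$ and $\int|\hat f|^2d\mu\le C\mu(\R)/B$. In particular, $1-E(K)^2\le CK/B$.
\item[(iii)] $\zeta^2\asymp B$.
\end{enumerate}
\end{theorem}

We prove it in Sections \ref{s:suff} and \ref{s:nec}. It settles the sampling problem.

\begin{theorem}\label{sampling}
Let the knots lie in $[0,1]$. If $\Omega$ is $(K,\delta)$-dense with the weights above, $0<\varepsilon<1-\delta$ and $K\ge\frac12+CB/\varepsilon$, then
\[
C(\Omega,\rT)\le\frac{1+\delta}{1-\delta-\varepsilon}.
\]
Conversely, every $\Omega\subset[-K,K]$, with any weights, satisfies $C(\Omega,\rT)\ge c\sqrt{B/(K+1)}$. If the weights sum to $2K$, then any algorithm, linear or not, which recovers every element of $\rT$ has Lipschitz constant at least $c\sqrt{B/K}$ from the weighted $\ell^2$ norm of the data to $L^2$.
\end{theorem}

\begin{proof}
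The first claim follows from \eqref{nugs} and Theorem \ref{main}(i). Part (ii) gives $\lambda_-\le CB^{-1}\sum\mu_n$. This proves the last claim, since the Lipschitz constant is at least $\lambda_-^{-1/2}$. Some interval of length one carries weight at least $\sum\mu_n/(2K+1)$. If $\omega$ is its midpoint, testing with $e^{2\pi i\omega x}$ on $[0,1]$ gives $\lambda_+\ge c\sum\mu_n/(K+1)$. The second claim follows.
\end{proof}

Let $\theta\ge1$ be the largest ratio of the lengths of two adjacent nondegenerate knot intervals, with $\theta=1$ if there is only one such interval. In Section \ref{s:markov} we deduce a Markov inequality.

\begin{theorem}\label{markov}
For every $k\ge2$ and every knot sequence, $cB\le\gamma\le C\sqrt\theta\,B$.
\end{theorem}

The factor $\sqrt\theta$ cannot be reduced. For $k=2$ and the knots $-1,0,h,1+h$ with $h$ small, we have $B\asymp1$, $\theta=1/h$ and $\gamma\asymp h^{-1/2}$.

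\section{Sufficiency}\label{s:suff}

For $f\in\rT$ and $z=x+iy$ with $y\ne0$, define
\[
F(z)=\int\frac{f(u)\,du}{(z-u)^{k+1}},\qquad \Phi(z)=|y|^k|F(z)|,\qquad \cE(Y)=\iint_{|y|\le Y}\Phi^2\,\frac{dx\,dy}{|y|},
\]
and write $\cE=\cE(\infty)$. Let $X$ be a positive random variable with density proportional to $u^{2k-1}e^{-2u}$. It has mean $k$ and variance $k/2$.

\begin{lemma}\label{transform}
The map $f\mapsto F$ is a bijection from $\rT$ onto the rational functions $P(z)/\prod_j(z-t_j)$ with $\deg P<m-k$. If $x$ is not a knot, then
\begin{equation}\label{inv}
f(x)=-\frac{k}{2\pi i}\int_{x-i\infty}^{x+i\infty}F(z)(z-x)^{k-1}dz .
\end{equation}
Moreover, for some $c_k>0$ depending only on $k$, and for all $x\in\R$,
\begin{gather}
\cE(Y)=c_k\int|\hat f(\omega)|^2\Pr(X\le2\pi|\omega|Y)\,d\omega,\label{energy}\\
\iint|\partial_x\Phi|^2|y|\,dx\,dy\le\frac k2\,\cE,\qquad \int\Phi(x+iy)^2dy\le\frac{2\pi}k\|f\|^2.\label{lines}
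\end{gather}
\end{lemma}

\begin{proof}
For $y>0$, write $g(\xi)=\hat f(\xi/2\pi)$. Then
\[
F(z)=\frac{(-i)^{k+1}}{k!}\int_0^\infty\xi^ke^{i\xi z}g(\xi)\,d\xi .
\]
The case $y<0$ involves the negative frequencies and follows by conjugation. Plancherel's theorem in $x$ and the substitution $u=\xi y$ give \eqref{energy}. Since $|\partial_x\Phi|\le|y|^k|\partial_x(e^{-ikx/y}F)|$, the same computation with the extra factor $(u-k)^2$ gives the first inequality in \eqref{lines}. Next,
\[
\Phi(x+iy)\le\int_0^\infty\frac{u^ke^{-u}}{k!}\,\frac{|g(u/y)|}{y}\,du .
\]
By Minkowski's inequality, the norm of this in $L^2(0,\infty)$ is at most $\Gamma(k+\frac12)\|g\|_{L^2(0,\infty)}/k!$. As $\Gamma(k+\frac12)\le k!/\sqrt k$, the second inequality follows.

The B-spline of unit integral is the divided difference $f(u)=k[t_j,\dots,t_{j+k}](\cdot-u)_+^{k-1}$. It satisfies $\int f\phi^{(k)}=k!\,[t_j,\dots,t_{j+k}]\phi$ for smooth $\phi$. Taking $\phi(u)=1/(z-u)$ gives $F(z)=\prod_{l=j}^{j+k}(z-t_l)^{-1}$. Thus $\rT$ is mapped into the stated space. The map is injective by \eqref{energy}, and the dimensions agree. Finally, for a B-spline, $f(x)$ is $k$ times the sum of the residues of $F(z)(z-x)^{k-1}$ to the right of $x$. This is \eqref{inv}, which extends to $\rT$ by linearity.
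\end{proof}

All our statements are invariant under dilation, so for the rest of this section we take $\rho=1$ and $B=k$. For fixed $x$, write $a_j(v)=a(d_j(x),v)$ and
\[
q(v)=\sum_{j\le k}(1-a_j(v)),\quad s(v)=\sum_{k<j\le2k}a_j(v),\quad \sigma^2=\sum_{j\le k}d_j^2,\quad d_*=\min\{d_{2k},k\}.
\]
Thus $\cN(x,v)=k+s(v)-q(v)$ and $s(1)\le q(1)+\frac12$. Note also that $q(v)\le\sigma^2/(2v^2)$.

\begin{lemma}\label{count}
We have $d_*\ge7/8$ and, for $0<v\le1/2$,
\[
s(v)\le3v(1+q(v)),\qquad q(v)\ge(1-v/\sigma)_+,\qquad k/d_*\le7(1+q(v)).
\]
\end{lemma}

\begin{proof}
For $0<d<\infty$ we have $v\,\partial_v\log\frac{a}{1-a}=1+a\ge1$. Hence
\[
a_j(v)\le\frac{v\,a_j(1)}{1-(1-v)a_j(1)},\qquad 1-a_j(v)\ge\frac{1-a_j(1)}{1-(1-v)a_j(1)} .
\]
Put $D=1-(1-v)a_{k+1}(1)$. Since $a_j(1)$ is nonincreasing in $j$, we get $s(v)\le vs(1)/D$ and $q(v)\ge q(1)/D$. Therefore $s(v)\le vq(v)+v/(2D)$. If $a_{k+1}(1)\le3/4$, then $1/(2D)\le2$. Otherwise $q(1)>1/4$, and $1/(2D)\le2q(v)$. This proves the first inequality. The second follows from
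\[
q(v)\ge1-\prod_{j\le k}a_j(v)\ge1-(1+\sigma^2/v^2)^{-1/2}.
\]
Finally, $2k\,a_{2k}(1)\le k+\frac12$ gives $a_{2k}(1)\le3/4$, so $d_{2k}\ge7/8$. Thus $s(v)\ge kv/(2d_{2k})$, and the third inequality follows from the first.
\end{proof}

The next lemma bounds $\Phi$ near the real axis by an average of its values elsewhere. Let $\tau_1,\tau_2,\dots$ be the knots in order of distance from $x$, and let $dA$ be area measure.

\begin{lemma}\label{pointwise}
There is an absolute constant $0<\eta_0\le1/100$ with the following property. Suppose that $x$ is not a knot, and put
\[
\Psi(x)=\int_{|y|\ge\eta_0}\Phi(x+iy)^2\frac{dy}{y^2}+\iint\frac{\Phi(z)^2\,dA(z)}{(1+|z-x|)^3}.
\]
\begin{enumerate}
\item[(a)] If $|y|\le\eta_0/2$, then $\Phi(x+iy)^2\le C\Psi(x)\min\{1,y^2/\sigma_*^2\}$, where $\sigma_*=\min\{\sigma,1\}$.
\item[(b)] If $\sigma\le\eta_0$, then $H(z)=F(z)\prod_{j\le k}(z-\tau_j)$ is holomorphic in $|z-x|\le\eta_0/2$, and $|H|^2\le C\Psi(x)$ there.
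\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $x=0$. For $\eta\in[\eta_0,2\eta_0]$ and $R\in[d_*/2,d_*]$, consider the slit disc $\{|z|<R\}\setminus\{iv:|v|\ge\eta\}$. With $\psi(v)=1/v+v/R^2$, the relation
\[
\frac1w-w=\frac2{\psi(\eta)}\Big(\frac1z-\frac z{R^2}\Big)
\]
maps it conformally onto $|w|<1$ and preserves both axes. By the Schwarz lemma, $|w|\le|z|/\eta$ for $|z|<\eta$.

\emph{Boundary estimates.} Write $w=e^{i\varphi}$ on the boundary. At $z=Re^{i\vartheta}$ we have $\sin\varphi=2\sin\vartheta/(R\psi(\eta))$, so $|d\varphi|\le3(\eta/R)|d\vartheta|$. At $z=\pm iv$ on either side of a slit we have $|\sin\varphi|=\psi(v)/\psi(\eta)$. Using $|\psi'(v)|\le v^{-2}$, $\psi(\eta)\ge1/\eta$ and $\psi(\eta)-\psi(v)\ge(v-\eta)/(2\eta v)$, we find
\[
|d\varphi|\le\sqrt2\,\eta\,v^{-3/2}(v-\eta)^{-1/2}\,dv .
\]
The average of this density over $\eta$ is at most $Cv^{-2}$. Averaging over $\eta$ and $R$ therefore shows that we can fix them so that $\int_0^{2\pi}\Phi^2d\varphi\le C\Psi(0)$ and no knot has modulus $R$.

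Let $G$ be holomorphic in $|w|<1$ and continuous up to the boundary. Suppose that $|G|\le2\Phi$ on the slits and $|G|\le(2/|\sin\vartheta|)^k\Phi$ on the circle $|z|=R$. For $|w|\le1/2$ the Poisson kernel is at most $3$. By subharmonicity of $\log|G|$, Jensen's inequality and the integrability of $\log|\sin\vartheta|$,
\begin{equation}\label{poisson}
\log|G(w)|\le\tfrac12\log(C\Psi(0))+C_0k\eta/d_*,\qquad|w|\le\tfrac12 .
\end{equation}
The absolute constant $C_0$ does not depend on $\eta_0$. We put $C_1=3+7C_0$ and fix $\eta_0\le1/(4C_1)$.

The knots with $d_j<R$ have $j<2k$. Their images $w_j$ are real, and $X_j:=1/|w_j|-|w_j|\le2\eta/d_j$. Let $b_j(w)=(w-w_j)/(1-w_jw)$. For $0<\lambda<1$, differentiation in $\lambda$ verifies the equality in
\begin{equation}\label{blaschke}
\log\frac1{|b_j(\pm i\lambda)|}=\int_\lambda^1\frac{X_j\sqrt{X_j^2+4}}{X_j^2+(u+1/u)^2}\,\frac{du}u\le\int_\lambda^1a_j(2\eta u)\,\frac{du}u .
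\end{equation}
The inequality holds because the first fraction is at most $X_j/(X_j^2+u^{-2})^{1/2}$.

\emph{Proof of (a).} Apply \eqref{poisson} to $G=F(z)(z/w)^k\prod_{d_j<R}b_j(w)$. The image of $iy$ is $\pm i\lambda$, where $\lambda\le|y|/\eta\le1/2$. By \eqref{blaschke},
\[
\log\Phi(iy)\le\tfrac12\log(C\Psi(0))+\frac{C_0k\eta}{d_*}+\int_{2\eta\lambda}^{2\eta}(s(v)-q(v))\frac{dv}v .
\]
Lemma \ref{count} gives $k\eta/d_*\le7\int_\eta^{2\eta}(1+q)\,dv$. Since $C_1v\le1$ for $v\le2\eta$, the last two terms are together at most
\[
\int_{2\eta\lambda}^{2\eta}\big(C_1v-(1-C_1v)q(v)\big)\frac{dv}v\le2-\int_{2|y|}^{2\eta}\Big(1-\frac v\sigma\Big)_+\frac{dv}v\le3-\log_+\frac{\min\{\sigma,2\eta\}}{2|y|}.
\]
This proves (a).

\emph{Proof of (b).} Now $q(1/2)\le1$, so $k/d_*\le14$. Also $s(1)\le3/4$, which implies $d_{k+1}\ge7/8$ and $\sum_{k<j\le2k}1/d_j\le3/2$. On the slits, $|H|\le e^{\sigma^2/(2\eta^2)}\Phi\le2\Phi$. On the circle, $|z-\tau_j|\le2R$ for $j\le k$. So \eqref{poisson} applies to $G=H\prod_{j>k,\,d_j<R}b_j$. For $|w|\le1/2$ we have $1-|b_j(w)|^2\le3X_j\le6\eta/d_j$. Hence the product of these $b_j$ has modulus at least $1/2$, and (b) follows.
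\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Partition $\R$ into intervals $I$ of length $1/(4\sqrt k)$. We first claim that
\begin{equation}\label{supsum}
\sum_I\sup_I\Psi\le C\sqrt k\,\cE .
\end{equation}
For the first term of $\Psi$, use \eqref{lines} and, on each horizontal line,
\[
\sup_I\Phi^2\le\frac2{|I|}\int_I\Phi^2dx+2|I|\int_I|\partial_x\Phi|^2dx .
\]
For the second, use $\sum_I\sup_{x\in I}(1+|z-x|)^{-3}\le C\sqrt k\,(1+|\operatorname{Im}z|)^{-2}$.

For a set $J$ of $k$ indices, put $\sigma_J(x)^2=\sum_{j\in J}(x-t_j)^2$, so that $\sigma=\min_J\sigma_J$. Each $\sigma_J$ is $\sqrt k$-Lipschitz. If two different sets each had $\sigma_J<1/4$ somewhere on $I$, both would have $\sigma_J<1/2$ throughout $I$. Their union has at least $k+1$ elements, and $a(d,1)\ge1-d^2/2$. This would give $\cN(x,1)>k+3/4$, contrary to \eqref{defB}. So there is at most one such set. If $x_I$ is the mean of its knots, or is arbitrary when there is no such set, then $\sigma(x)\ge\min\{1/4,\sqrt k\,|x-x_I|\}$ on $I$. Consequently, for $|y|\le1$,
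\[
\int_I\min\{1,y^2/\sigma_*(x)^2\}\,dx\le C|y|/\sqrt k .
\]
Together with \eqref{supsum} and Lemma \ref{pointwise}(a), this gives $\int\Phi(x+iy)^2dx\le C|y|\cE$ for $|y|\le\eta_0/2$. Hence $\cE(Y)\le CY\cE$ for $Y\le\eta_0/2$, and this bound is trivial for larger $Y$.

Take $Y=k/(\pi K)$ in \eqref{energy}. Since $\Pr(X\le2k)\ge1/2$ and $\cE=c_k\|f\|^2$, we obtain $\int_{|\omega|\ge K}|\hat f|^2\le C(k/K)\|f\|^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}(iii)]
Let $\|f\|=1$, and suppose that $x$ is not a knot. By \eqref{lines}, $\Psi(x)\le C/k$. By \eqref{inv},
\[
|f(x)|=\frac k{2\pi}\Big|\int F(x+iy)(iy)^k\,\frac{dy}y\Big|.
\]
We show that the integral is at most $C/\sqrt k$. For the part with $|y|>\eta_0/4$, this follows from \eqref{lines} and Cauchy--Schwarz. For the remaining part it follows from Lemma \ref{pointwise}(a) if $\sigma>\eta_0$.

If $\sigma\le\eta_0$, write
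\[
F(x+iy)(iy)^k=H(x+iy)\chi(y),\qquad\chi(y)=\prod_{j\le k}\big(1+i(\tau_j-x)/y\big)^{-1}.
\]
We have $|\chi|\le1$. By Lemma \ref{pointwise}(b) and Cauchy's estimate, $|H(x)|\le C/\sqrt k$ and $|H(x+iy)-H(x)|\le C|y|/\sqrt k$ for $|y|\le\eta_0/4$. It remains to bound $\int_{|y|\le\eta_0/4}\chi(y)\,dy/y$. Now $\chi(y)=\mathbb E\,e^{-iZ/y}$, where $Z=\sum_{j\le k}(\tau_j-x)Z_j$ and the $Z_j$ are independent standard exponential variables. For $0<y_0<\eta_0/4$, therefore,
\[
\int_{y_0<|y|<\eta_0/4}\chi(y)\frac{dy}y=-2i\,\mathbb E\int_{y_0}^{\eta_0/4}\sin(Z/y)\frac{dy}y .
\]
The last integral is a difference of two sine integrals, so it is bounded by an absolute constant. Let $y_0\to0$.
\end{proof}

\section{Necessity}\label{s:nec}

We shall construct a subspace of $\rT$ whose elements are concentrated on an interval of length comparable to its dimension divided by $B$. We begin with knots in a normal form.

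\begin{lemma}\label{model}
Let $\nu\ge16$ and $0\le\ell\le2\nu$ be integers, and let $0<r_0<1$. Suppose that the knot sequence contains the following disjoint families.
\begin{enumerate}
\item[(a)] A family $\cA$ of $\alpha=k+\nu-\ell\ge k/2$ knots in $[-\frac18,\frac18]$, with
\[
\sum_{\tau\in\cA}\tau=0,\qquad\sum_{\tau\in\cA}\tau^2\le20\nu,\qquad\sup_x\sum_{\tau\in\cA}a(x-\tau,r_0)^2\le k-1 .
\]
\item[(b)] Families $\cG_1,\dots,\cG_\ell$ in $[1,\infty)$, with at most $k/16$ knots in total, each satisfying $1\le\sum_{\tau\in\cG_j}1/\tau\le2$.
\end{enumerate}
If $\ell>0$, suppose also that $\alpha\le k-1$. Then $\rT$ has a subspace $\rU$ of dimension $\lceil\nu/2\rceil$ on which $\|f\|_1^2\le C(\nu/k)\|f\|^2$. Here, and in the proof, $C$ may depend on $r_0$.
\end{lemma}

\begin{proof}
Put $\Pi_j(z)=\prod_{\tau\in\cG_j}(1-z/\tau)^{-1}$. By Lemma \ref{transform}, the functions
\[
F(z)=\frac{p(z)}{\prod_{\tau\in\cA}(z-\tau)}\prod_{j=1}^\ell\frac{\Pi_j(z)-1}z,\qquad p\text{ a polynomial with }\deg p<\nu/2,
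\]
are the transforms of a subspace $\rU\subset\rT$ of the stated dimension. Normalize by $\int_{1/4}^{1/2}|p(iy)|^2dy=1$. Expansion in Legendre polynomials gives $|p(z)|\le C^\nu(1+|z|)^{\nu/2}$.

For $1/4\le y\le1/2$, the argument of $\Pi_j(iy)$ is $\sum_{\cG_j}\arctan(y/\tau)$, which lies in $[\arctan\frac14,1]$. So $|\Pi_j(iy)-1|\ge1/5$. Since $|k-\alpha|\le\nu$ and $\sum_\cA\tau^2\le20\nu$, we have $\Phi(iy)\ge C^{-\nu}|p(iy)|$. By \eqref{lines},
\begin{equation}\label{normlow}
\|f\|\ge C^{-\nu}\sqrt k .
\end{equation}
We next prove that, away from the knots,
\begin{equation}\label{decay}
|f(x)|\le k\Big(\frac{C\nu}{k|x|}\Big)^{\nu/8}.
\end{equation}

Suppose first that $0<|x|\le1/4$. Deform the contour in \eqref{inv} to the curve $z=x+\xi$ given by
\[
\operatorname{Re}(1/\xi)=\beta:=\tfrac14\operatorname{sgn}(x)\min\{1,r^{-2}\},\qquad r=|\xi| .
\]
This is a circular arc through $x$ continued by two vertical rays. It meets the real axis only at $x$, so no pole is crossed. On it $|dz|\le2|dr|$ and $\operatorname{Re}z\le1/2$. In that half-plane $|\Pi_j|\le e^2$, and so $|(\Pi_j(z)-1)/z|\le C/(1+|z|)$. For $\tau\in\cA$ put $u_\tau=x-\tau$. Then $|2\beta u_\tau|\le1/2$ and
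\[
|z-\tau|^2=r^2(1+2\beta u_\tau)+u_\tau^2\ge(1+2\beta u_\tau)(r^2+u_\tau^2/2).
\]
Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, together with (a), we obtain
\[
\frac12\sum_\cA\log(1+2\beta u_\tau)\ge\alpha\beta x-2\beta^2(\alpha x^2+20\nu)\ge\frac{k|x|}{16(1+r)^2}-3\nu .
\]
The function $\phi(r)=r^{k-1}\prod_\cA(r^2+u_\tau^2/2)^{-1/2}$ is at most $r^{k-1-\alpha}$. It is nondecreasing for $r\le r_0/\sqrt2$, because there $r\phi'/\phi=k-1-\sum_\cA a(u_\tau,\sqrt2r)^2\ge0$. Thus $\phi(r)\le C^\nu(1+r)^{k-1-\alpha}$ for all $r$. Altogether,
\begin{equation}\label{integrand}
|F(z)(z-x)^{k-1}|\le C^\nu(1+r)^{-\nu/2-1}\exp\Big(-\frac{ck|x|}{(1+r)^2}\Big).
\end{equation}

Now let $|x|>1/4$. By \eqref{inv}, $f$ vanishes outside the convex hull of the poles of $F$. So we may assume that $x>1/4$, $\ell>0$ and $\alpha\le k-1$. Keep the vertical contour, and put $r=|z|$ and $\sin\vartheta=|y|/r$. We have $|1-z/\tau|\ge\sin\vartheta$ for all real $\tau\neq0$. For $\tau\in\cA$,
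\[
|z-\tau|\ge(y^2+x^2/4)^{1/2}\ge|y|(\sin\vartheta)^{-1/4}.
\]
Hence
\[
|F(z)(z-x)^{k-1}|\le C^\nu r^{\nu/2-\ell}|y|^{k-1-\alpha}(\sin\vartheta)^{\alpha/4-k/16}\le C^\nu r^{-\nu/2-1}(\sin\vartheta)^{k/16}.
\]
As $\sin\vartheta\le e^{-x^2/(2r^2)}\le e^{-x/(8r^2)}$, the bound \eqref{integrand} holds again. In both cases we apply $e^{-u}\le(b/u)^b$ with $b=\nu/8$ and integrate along the contour. This gives \eqref{decay}.

Finally, for $D\ge1$, integration of \eqref{decay} gives
\[
\int_{|x|>D\nu/k}|f|\le32D(C/D)^{\nu/8}\le32(C^2/D)^{\nu/16}.
\]
By \eqref{normlow}, this is at most $k^{-1/2}\|f\|$ if $D$ is a large enough constant. On the remaining interval use Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{subspace}
For every order and knot sequence, $\rT$ has a nonzero subspace $\rU$ such that
\[
\|f\|_1^2\le C\,\frac{\dim\rU}B\,\|f\|^2,\qquad f\in\rU .
\]
\end{lemma}

\begin{proof}
Let $L=10^5$. Translate and dilate so that $\rho=1/L$ and the maximum in \eqref{defB} is attained at $0$. Then $B=Lk$. Consider only the $2k$ knots nearest to $0$, or all of them if $m<2k$. Call such a knot \emph{inner} if $|\tau|\le2$ and \emph{outer} otherwise. Let $\alpha_0$ be the number of inner knots, and put
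\[
Q=\sum_{\rm inner}(1-a(\tau,\rho)),\qquad S=\sum_{\rm outer}a(\tau,\rho).
\]
From \eqref{defB} and the formula for $a$,
\begin{equation}\label{balance}
\alpha_0-k=\tfrac12+Q-S,\qquad\sum_{\rm inner}\tau^2\le10Q,\qquad\sum_{\rm outer}\frac1{|\tau|}\ge LS,\qquad S\le\frac kL .
\end{equation}

\emph{Case 1: $S\le1/4$ or $S\le\alpha_0-k$.} Then $\nu=\alpha_0-k\ge1$ and $Q\le2\nu$, so $\sum_{\rm inner}\tau^2\le20\nu$.

If $\nu\le10L$, let $f$ be the B-spline of unit integral on any $k+1$ inner knots. It is a probability density with variance $\sum(\tau-\bar\tau)^2/((k+1)(k+2))$, where $\bar\tau$ is the mean of these knots \cite{CS}. This variance is at most $C/k^2$. Chebyshev's inequality and Cauchy--Schwarz give $\|f\|^2\ge ck$, and we let $\rU$ be the span of $f$.

Suppose that $\nu>10L$. For $|x|\le2$, the numbers $a_\tau=a(x-\tau,\rho)$ with $\tau$ inner are at least $1/(5L)$. Their sum is at most $\cN(x,\rho)\le k+\frac12$. Therefore
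\[
\sum(1-a_\tau^2)=\sum(1+a_\tau)(1-a_\tau)\ge\Big(1+\frac1{5L}\Big)\Big(\nu-\frac12\Big)\ge\nu+1 .
\]
That is, $\sum a_\tau^2\le k-1$. The sum only decreases as $x$ leaves $[-2,2]$. Move the origin to the mean of the inner knots and contract by the factor $32$. Lemma \ref{model} now applies with $\ell=0$ and $r_0=\rho/32$.

\emph{Case 2: $S>1/4$ and $S>\alpha_0-k$.} Then $Q<2S$ and $k>L/4$. Each inner knot with $|\tau|>1/16$ contributes at least $1/2$ to $Q$, so there are at most $4S$ of them. Since $\alpha_0\ge k-S$, we can choose a family $\cA$ of $\alpha$ inner knots in $[-\frac1{16},\frac1{16}]$ with $k-5S\le\alpha\le k-1$.

After a reflection if necessary, the positive outer knots have $\sum1/\tau\ge LS/2$. Keep the $\lfloor k/16\rfloor$ smallest of them, or all if there are fewer. These carry at least $1/64$ of the sum. Move the origin to the mean of $\cA$. The retained outer knots now lie in $[1,\infty)$ and have $\sum1/\tau\ge LS/256$.

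Put $\ell=\lceil100S\rceil\le104S$. Since $2\ell\le LS/256$, we can form the families $\cG_1,\dots,\cG_\ell$ greedily. The integer $\nu=\alpha+\ell-k$ is at least $95S$. Hence $\nu\ge16$, $\ell\le2\nu$ and $\sum_\cA\tau^2\le20\nu$. Also $\alpha\ge k/2$ by \eqref{balance}, and the last condition in (a) holds with $r_0=1/2$ because $\alpha\le k-1$. Lemma \ref{model} applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and of the lower bound in (iii)]
Let $f_1,\dots,f_n$ be an orthonormal basis of the space $\rU$ in Lemma \ref{subspace}. For each $\omega$,
\[
\sum_j|\hat f_j(\omega)|^2=\sup_{f\in\rU,\ \|f\|=1}|\hat f(\omega)|^2\le Cn/B .
\]
Integrating against $\mu$ shows that some $f_j$ satisfies (ii).

Next, $\kappa(x)=\sum_j|f_j(x)|^2$ is at most $\zeta^2$ almost everywhere. Let $Z_j$ be independent standard complex Gaussian variables. Then
\[
\int\sqrt\kappa\le C\,\mathbb E\Big\|\sum_jZ_jf_j\Big\|_1\le C\sqrt{n/B}\ \mathbb E\Big\|\sum_jZ_jf_j\Big\|\le Cn/\sqrt B .
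\]
Thus $n=\int\kappa\le C\zeta n/\sqrt B$, which gives $\zeta^2\ge cB$.
\end{proof}

\section{The Markov inequality}\label{s:markov}

\begin{proof}[Proof of Theorem \ref{markov}]
Let $f\in\rT$ with $\|f\|=1$. The $k$-fold knots divide $[t_1,t_m]$ into intervals $J$, on each of which $f$ belongs to $H^1$. If both ends of $J$ are $k$-fold knots, then $\rT$ contains the linear functions on $J$, extended by zero, and so $\gamma\ge1/|J|$. In that case
\[
\sup_J|f|^2\le|J|^{-1}+2\|f'\|\le3\gamma .
\]
Otherwise $f$ vanishes at an end of $J$, and the term $|J|^{-1}$ is not needed. So $\zeta^2\le3\gamma$, and Theorem \ref{main}(iii) gives the lower bound.

For the upper bound, take $\rho=1$ and delete one copy of each $k$-fold knot. Then $f'$ is a spline of order $k-1$ on the new sequence. Denote the counting function and bandwidth of that sequence by $\cN'$ and $B'$. We claim that $\cN'(x,v)\le k-\frac12$ for all $x$ when $v=1/(32\theta)$. This will give $B'\le32\theta B$.

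If $\sigma(x)\ge1/(10\theta)$, Lemma \ref{count} yields
\[
\cN'(x,v)\le\cN(x,v)\le k+3v-(1-3v)(1-v/\sigma)\le k-1+16\theta v=k-\tfrac12 .
\]
Suppose that $\sigma(x)<1/(10\theta)$. The $k$ knots nearest to $x$ can be taken to be consecutive. If they did not all coincide, the definition of $\theta$ would supply a further knot within distance $3\theta\sigma<3/10$ of $x$. Then $\cN(x,1)\ge k+1-\frac12(\sigma^2+\frac9{100})$, contrary to \eqref{defB}. So they coincide, and one of them has been deleted. By Lemma \ref{count},
\[
\cN'(x,v)\le k-1+s(\tfrac1{10})\le k-1+\tfrac3{10}\big(1+q(\tfrac1{10})\big)\le k-\tfrac12 .
\]
This proves the claim.

Apply Theorem \ref{main}(i) to $f'$. With $K$ a large enough multiple of $\theta B$, we get
\begin{equation}\label{derivative}
\|f'\|^2\le2\int_{-K}^K\Big|2\pi i\omega\hat f(\omega)-\sum_l\Delta_le^{-2\pi i\omega x_l}\Big|^2d\omega ,
\end{equation}
where $\Delta_l$ is the jump of $f$ at the $k$-fold knot $x_l$. The same theorem applied to $f$ gives, for every $u>0$,
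\[
\int_{-u}^u\omega^2|\hat f|^2d\omega\le\int_0^u2vE(v)^2dv\le CBu .
\]
Splitting the frequencies at $u=1/|h|$, we deduce
\begin{equation}\label{modulus}
\|f(\cdot+h)-f\|^2\le CB|h| .
\end{equation}
Dividing by $|h|$ and letting $h\to0$ gives $\sum|\Delta_l|^2\le CB$.

The points $x_l$ are at least $7/8$ apart, because $d_{2k}\ge7/8$ everywhere. For points at least $d$ apart, the Montgomery--Vaughan inequality \cite{MV} states that
\[
\int_{-K}^K\Big|\sum_l\Delta_le^{-2\pi i\omega x_l}\Big|^2d\omega\le(2K+d^{-1})\sum_l|\Delta_l|^2 .
\]
As $K\ge1$, both terms in \eqref{derivative} contribute at most $CBK$. Hence $\|f'\|^2\le C\theta B^2$.
\end{proof}

\section{Examples}

Two elementary bounds are useful for evaluating $B$. If $x_0$ is a $k$-fold knot, then
\begin{equation}\label{simple}
\sqrt3\,k\sum_{j=k+1}^{2k}\frac1{d_j(x_0)}\le B\le2k\sup_x\sum_{j=k+1}^{2k}\frac1{d_j(x)} .
\end{equation}
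The upper bound follows from $a(d,\rho)\le\min\{1,\rho/d\}$. For the lower bound, the terms of $\cN(x_0,\rho)$ with $j>k$ sum to at most $1/2$, and $\rho/d\le2a(d,\rho)/\sqrt3$ when $a(d,\rho)\le1/2$. Sums of this kind also occur in Newman's inequality \cite{New,BEZ}, which says that the Markov constant of a space of decaying real exponentials is comparable to the sum of the exponents. The connection is that $(1-u/d_j)^{k-1}$ is close to $e^{-ku/d_j}$ when $k$ is large.

\medskip\noindent\textbf{Splines on uniform meshes.} Divide $[0,1]$ into $M$ equal intervals. Give the endpoints multiplicity $k$ and the interior knots multiplicity $r$, where $1\le r\le k$. For $1\le j\le k$,
\[
d_{k+j}(0)=\min\{1,\lceil j/r\rceil/M\}.
\]
A shorter interval contains at most $k+r(\lceil j/r\rceil-1)<k+j$ knots. So $d_{k+j}(x)\ge d_{k+j}(0)/2$ for every $x$, and \eqref{simple} gives
\[
B\asymp k^2+rkM\log\big(1+\min\{M,k/r\}\big).
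\]
This is the order of the necessary and sufficient bandwidth, of $\zeta^2$ and, for $k\ge2$, of $\gamma$. For $M=1$ we recover the polynomial rate $k^2$. For $r\asymp k$ we obtain $k^2M$, the sufficient condition of \cite{AGH2}.

For maximal smoothness, with $r=1$, $M\ge k\ge2$ and $h=1/M$, we obtain instead
\[
B\asymp\zeta^2\asymp\gamma\asymp\frac{k\log k}h .
\]
Smoothness therefore reduces the required bandwidth by a factor of order $k/\log k$. Moreover, $\gamma$ is the largest frequency of the Galerkin discretization of the wave equation in $\rT$ with natural boundary conditions. The stability limit $2/\gamma$ of the leapfrog scheme is thus comparable to $h/(k\log k)$. For this scheme, the law $h/k$ observed in \cite{CE} for related discretizations cannot persist as the order grows.

\medskip\noindent\textbf{Splines with long boundary intervals.} Keep $k$-fold knots at $0$ and $1$. Let the interior knots be simple, at least $h$ apart, and at least $k^2h$ from the endpoints. Then $B\le100/h$, whatever the order.

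To see this, take $v=kh/100$. Within distance $k^2h/2$ of an endpoint we have $\cN(x,v)\le k+0.02$. Elsewhere the endpoints contribute at most $0.04$, and the interior knots contribute at most $1+\sum_{j<2k}(2v/(jh))^{1/2}\le1+0.4k$. In both cases $\cN(x,v)\le k+\frac12$, so $\rho\ge v$.

In particular, take $h\le1/4$, $k=\lfloor1/(2\sqrt h)\rfloor$ and knots of spacing $h$ filling $[\frac14,\frac34]$. This space is stably recovered from a bandwidth $K\asymp1/h$ proportional to its dimension. It also contains the polynomials of degree less than $k\asymp\sqrt K$. So it gives root-exponential convergence for analytic functions, which matches the stability barrier of \cite{AHS}. The linear scaling and the spectral accuracy that are obtained from different spaces in \cite{AGH2} can be had together.

\medskip\noindent\textbf{Piecewise polynomials of varying degree.} Theorems \ref{main} and \ref{sampling} extend to a direct sum of spline spaces of different orders on nonoverlapping intervals, with $B$ the largest of their bandwidths. Only Theorem \ref{main}(i) needs an argument. If $f=\sum f_j$, then at almost every $x$ at most two of the differences $f_j(x+h)-f_j(x)$ are nonzero. So \eqref{modulus}, which uses only Theorem \ref{main}(i) for each summand, passes to the sum. Averaging it over $0<h<1/K$ gives $E(K)^2\le CB/K$.

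For polynomials of degree $M_j$ on intervals of length $h_j$, the necessary and sufficient bandwidth is therefore of order $\max_j(M_j+1)^2/h_j$. The sufficient condition of \cite{AGH2} pairs the largest degree with the shortest interval, whereas each degree needs to be paired only with its own interval.

\end{document}
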